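\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfTheta}{{\boldsymbol\Theta}}
\newcommand{\bfCt}{\tilde{\mathbf{C}}}
\newcommand{\Ct}{\tilde{C}}
\newcommand{\At}{\tilde{A}}

\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{A Short Proof of the Motif Resumming Formula\\ for Spike Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear response theory of neuronal networks, covariances averaged over populations of cells can be written in terms of chain and diverging motifs. This is the resumming formula of Hu, Trousdale, Josi\'c and Shea-Brown, which they proved by rearranging sums over ordered partitions and then using analytic continuation. We give a proof in a few lines of matrix algebra, valid for any number of populations. Each side of the formula is a rectangular matrix times its transpose, and the recursion for one geometric series shows that the two rectangular matrices are equal. Like the original, the proof assumes that the interaction matrix $\bfK$ has spectral radius below one after the population averages are projected out. The other original hypothesis, that $\bfK$ itself has spectral radius below one, is weakened to invertibility of $\bfI-\bfK$.
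\end{abstract}

\tableofcontents

\section{Introduction}

Cells in a recurrent network influence one another along paths of every length, and all of these paths contribute to correlations in their spiking. Experiments, on the other hand, typically measure the frequencies of small subgraphs, or \emph{motifs}. \citet{Hu2013} connected the two scales with an exact identity. It reorganizes the sum over paths so that each motif enters only through its excess over what smaller motifs predict. This \emph{resumming formula} is their main theorem, stated as Proposition~4.1 for one population and as Proposition~5.1 for several.

The original proof expands both sides and matches them term by term. It needs a lemma on sums over ordered partitions, together with a temporary assumption that the chain motifs make a small total contribution. That assumption is then removed by analytic continuation in the coupling strength, carried out entry by entry when there are several populations. Later work developed the combinatorial point of view further \citep{Hu2014,Hu2018}.

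Is any of this needed? We show that it is not. The covariance is a response matrix times its transpose. The factor of the formula that collects the diverging motifs is also a matrix times its transpose, and that matrix is a geometric series. It therefore suffices to compare the series with the response, which takes one line. The same line shows that the inverses in the formula exist. We assume only that the projected interaction matrix has spectral radius below one and that the response matrix is defined, and both conditions follow from the original hypotheses.

In Sec.~\ref{s:setup} we fix the setting. Secs.~\ref{s:one} and~\ref{s:many} state the formula for one and for several populations, and explain the idea of the proof. Its relation to earlier arguments, including the classical Schur complement, is described in the Discussion. The complete proof is Appendix~\ref{s:proof}.

\section{Covariances and population averages}\label{s:setup}

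\subsection{Linear response expression for the covariance}

Consider $N$ cells with a common response gain $\At$, a common baseline power $\Ct^0>0$ and synaptic weight matrix $\bfW$. With the interaction matrix $\bfK=\At\bfW$, linear response theory gives the matrix of cross-spectra at frequency zero as
\begin{equation}\label{e:cov}
\bfCt^\infty=\Ct^0\,(\bfI-\bfK)^{-1}(\bfI-\bfK^T)^{-1}
\end{equation}
\citep{Pernice2011,Trousdale2012}. This equation only supplies the interpretation of the results. In the propositions below, $\bfK$ may be any real or complex matrix that meets the stated conditions.

\subsection{Projections and motif matrices}

Let $\bfU$ be a real $N\times M$ matrix with orthonormal columns, and let $\bfTheta=\bfI-\bfU\bfU^T$. In applications each column of $\bfU$ is the normalized indicator of a population, so that $\bfTheta$ subtracts population means. From $\bfU^T\bfU=\bfI$ we have
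\begin{equation}\label{e:theta}
\bfTheta^T=\bfTheta=\bfTheta^2,\qquad \bfTheta\bfU=0,\qquad \bfU^T\bfTheta=0 .
\end{equation}
Following \citet{Hu2013}, for $n\ge1$ we set
\begin{equation}\label{e:Kn}
\bfK_n=(\bfK\bfTheta)^{n-1}\bfK,\qquad\text{so that}\qquad \bfK_n\bfTheta=(\bfK\bfTheta)^n .
\end{equation}

We write $\Psi$ for the spectral radius. Convergence will come from one textbook fact: if $\Psi(\bfB)<1$, then $\sum_{n\ge0}\lVert\bfB^n\rVert<\infty$. This is the root test, since $\lVert\bfB^n\rVert^{1/n}\to\Psi(\bfB)$ \citep[Sec.~5.6]{Horn1990}.

\section{Resumming in networks with one population}\label{s:one}

We begin with $M=1$, where $\bfU$ is a single unit vector.

\begin{proposition}\label{p:one}
Let $\bfu\in\mathbb{R}^N$ be a unit vector, $\bfTheta=\bfI-\bfu\bfu^T$, and $\bfK$ a real or complex $N\times N$ matrix. Suppose that $\Psi(\bfK\bfTheta)<1$ and that $\bfI-\bfK$ is invertible. Then
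\begin{equation}\label{e:one}
\bfu^T(\bfI-\bfK)^{-1}(\bfI-\bfK^T)^{-1}\bfu
=\frac{1+\sum_{n,m=1}^\infty\bfu^T\bfK_n\bfTheta\bfK_m^T\bfu}
{\left(1-\sum_{n=1}^\infty\bfu^T\bfK_n\bfu\right)^2},
\end{equation}
where both series converge absolutely and the denominator is nonzero.
\end{proposition}

Since $\Psi(\bfK)<1$ makes $\bfI-\bfK$ invertible, this contains Proposition~4.1 of \citet{Hu2013}. It is a special case of Proposition~\ref{p:many} below and needs no separate argument.

To read Eq.~\eqref{e:one} in terms of motifs, take $\bfu=(1,\dots,1)^T/\sqrt N$ and $\bfW=w\bfW^0$, where $\bfW^0$ is the adjacency matrix. Put $g=N\At w$ and
\[
\kappa_n=\frac{\bfu^T(\bfW^0\bfTheta)^{n-1}\bfW^0\bfu}{N^n},\qquad
\kappa_{n,m}=\frac{\bfu^T(\bfW^0\bfTheta)^{n}(\bfTheta\bfW^{0T})^m\bfu}{N^{n+m}} .
\]
These are the chain and diverging \emph{motif cumulants} of \citet{Hu2014}. The mean of the entries of $\bfCt^\infty$ is $\langle\bfCt^\infty\rangle=\bfu^T\bfCt^\infty\bfu/N$. Under the hypotheses of the proposition, Eqs.~\eqref{e:cov} and~\eqref{e:one} therefore give
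\begin{equation}\label{e:cumulants}
\frac{\langle\bfCt^\infty\rangle}{\Ct^0}
=\frac1N\,\frac{1+\sum_{n,m=1}^\infty g^{n+m}\kappa_{n,m}}{\left(1-\sum_{n=1}^\infty g^n\kappa_n\right)^2}.
\end{equation}
Here $\kappa_1$ is the connection probability, and $\kappa_2$ and $\kappa_{1,1}$ are the excess frequencies of chain and diverging motifs with two edges. Dropping all other cumulants produces the second order approximation of \citet{Hu2013}.

\section{Resumming in networks with several populations}\label{s:many}

\subsection{Result: the formula for an arbitrary orthogonal projection}

With several populations the three factors of the formula become $M\times M$ matrices, which need not commute.

\begin{proposition}\label{p:many}
Let $\bfU$ be a real $N\times M$ matrix with orthonormal columns, $\bfTheta=\bfI-\bfU\bfU^T$, and $\bfK$ a real or complex $N\times N$ matrix. Suppose that $\Psi(\bfK\bfTheta)<1$ and that $\bfI-\bfK$ is invertible. Then
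\begin{equation}\label{e:many}
\begin{split}
&\bfU^T(\bfI-\bfK)^{-1}(\bfI-\bfK^T)^{-1}\bfU\\
&\;=\Big(\bfI-\sum_{n=1}^\infty\bfU^T\bfK_n\bfU\Big)^{-1}
\Big(\bfI+\sum_{n,m=1}^\infty\bfU^T\bfK_n\bfTheta\bfK_m^T\bfU\Big)
\Big(\bfI-\sum_{m=1}^\infty\bfU^T\bfK_m^T\bfU\Big)^{-1},
\end{split}
\end{equation}
where all the series converge absolutely and both inverses on the right exist.
\end{proposition}

This contains Proposition~5.1 of \citet{Hu2013}, whose hypotheses are $\Psi(\bfK\bfTheta)<1$ and $\Psi(\bfK)<1$. Suppose that the columns of $\bfU$ are the normalized indicators of disjoint populations of sizes $N_1,\dots,N_M$. Then entry $(a,b)$ of Eq.~\eqref{e:many}, multiplied by $\Ct^0/\sqrt{N_aN_b}$, is the mean of block $(a,b)$ of $\bfCt^\infty$. Networks of excitatory and inhibitory cells are the case $M=2$.

\subsection{Idea of the proof: compare responses instead of covariances}

The left side of Eq.~\eqref{e:many} is $\bfR\bfR^T$, where $\bfR=\bfU^T(\bfI-\bfK)^{-1}$ is the response of the population activities to inputs at single cells. Now consider the network with interaction matrix $\bfK\bfTheta$, in which population means are not fed back. Its response is $\bfX=\bfU^T(\bfI-\bfK\bfTheta)^{-1}$, and the middle factor of Eq.~\eqref{e:many} is its population covariance $\bfX\bfX^T$. Restoring the missing feedback changes the response only by an $M\times M$ factor:
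\begin{equation}\label{e:response}
\bfR=\bfD^{-1}\bfX,\qquad \bfD=\bfI-\bfX\bfK\bfU .
\end{equation}
The resumming formula is this equation multiplied by its transpose. Appendix~\ref{s:proof} verifies each of these statements.

\section{Discussion}

\subsection*{Summary: one geometric series}

The chain motifs and the diverging motifs both come from a single matrix $\bfX$, as $\bfX\bfK\bfU$ and $\bfX\bfX^T-\bfI$ respectively. The proof never expands $(\bfI-\bfK)^{-1}$ or $\bfD^{-1}$. In the original argument, those two expansions are the source of the ordered partitions. The first also requires $\Psi(\bfK)<1$. The second requires the smallness assumption, and hence the analytic continuation. All of these steps disappear, and one calculation covers every $M$.

\subsection*{Relationship to other studies}

The formula, the projection $\bfTheta$ and the matrices $\bfK_n$ are due to \citet{Hu2013}, whose proofs are in their Appendices~E and~F. \citet[Theorem~III.1]{Hu2014} define motif cumulants combinatorially and deduce Eq.~\eqref{e:cumulants} from the earlier formula. The closest later result in this line is Theorem~II.1 of \citet{Hu2018} on the network transfer function, which in our notation reads $\bfR\bfu=\bfD^{-1}$ for one population. It is already stated with a spectral condition on the projected matrix only. Its proof again sums over ordered partitions, and it does not involve the diverging motifs.

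The algebra behind Eq.~\eqref{e:response} is classical, and we claim no novelty for it. In an orthonormal basis that extends the columns of $\bfU$, the matrix $\bfD$ is a Schur complement in $\bfI-\bfK$, and Eq.~\eqref{e:response} is the first block row of the Banachiewicz inversion formula. It is also a form of the Sherman--Morrison--Woodbury identity; see \citet{Henderson1981} for both. Comparing a system with its projected version is the idea of the projection operator method \citep{Zwanzig1960,Mori1965}. In noncommutative probability, quantities of the form $\bfu^T\bfK_n\bfu$ are known as Boolean cumulants \citep[Sec.~4.3]{Jekel2019}, and \citet[Sec.~2]{Arizmendi2022} use Schur complements in place of combinatorial arguments about walks on rooted graphs.

Our contribution is to recognize the double series of diverging motifs as $\bfX\bfX^T$. This reduces the whole covariance formula to Eq.~\eqref{e:response}, which can be checked directly without any inversion formula. We know of no earlier proof of Eq.~\eqref{e:many} along these lines.

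\subsection*{Limitations}

The propositions are exact statements about matrices. They do not say how well Eq.~\eqref{e:cov} describes a spiking network, or how accurate a truncation of Eq.~\eqref{e:cumulants} is for a given family of graphs. \citet{Hu2013} study those questions numerically and heuristically, and we do not address them.

\subsection*{Extensions}

The weaker hypothesis admits, for example, strong uniform inhibition. If $\bfK=-c\,\bfu\bfu^T$ with $c\ge1$, then $\Psi(\bfK)=c$, but $\bfK\bfTheta=0$ and Proposition~\ref{p:one} applies. Appendix~\ref{s:converse} shows that, when $\Psi(\bfK\bfTheta)<1$, the two sides of Eq.~\eqref{e:many} are defined for exactly the same matrices $\bfK$.

Eq.~\eqref{e:response} also makes no reference to the noise. Under the hypotheses of Proposition~\ref{p:many}, and for any baseline cross-spectral matrix $\bfCt^0$, it gives
\[
\bfU^T(\bfI-\bfK)^{-1}\bfCt^0(\bfI-\bfK^*)^{-1}\bfU=\bfD^{-1}\,\bfX\bfCt^0\bfX^*\,(\bfD^*)^{-1},
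\]
where $*$ is the conjugate transpose. This form allows nonzero frequencies, heterogeneous cells and correlated inputs.

\appendix

\section{Proof of Propositions~\ref{p:one} and~\ref{p:many}}\label{s:proof}

Since $\Psi(\bfK\bfTheta)<1$, the series
\[
\bfX:=\sum_{n=0}^\infty\bfU^T(\bfK\bfTheta)^n=\bfU^T+\sum_{n=1}^\infty\bfU^T\bfK_n\bfTheta
\]
converges absolutely. We may therefore multiply it out term by term, and the resulting series converge absolutely as well. Eqs.~\eqref{e:theta} and~\eqref{e:Kn} give
\[
\bfX\bfU=\bfI,\qquad
\bfX\bfK\bfU=\sum_{n=1}^\infty\bfU^T\bfK_n\bfU,\qquad
\bfX\bfX^T=\bfI+\sum_{n,m=1}^\infty\bfU^T\bfK_n\bfTheta\bfK_m^T\bfU .
\]
In the last product the cross terms vanish because $\bfTheta\bfU=0$ and $\bfU^T\bfTheta=0$. With $\bfD:=\bfI-\bfX\bfK\bfU$ and $\bfR:=\bfU^T(\bfI-\bfK)^{-1}$, we must thus show that $\bfD$ is invertible and that $\bfR\bfR^T=\bfD^{-1}\bfX\bfX^T(\bfD^T)^{-1}$.

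The geometric series satisfies $\bfX=\bfU^T+\bfX\bfK\bfTheta$. Substituting $\bfTheta=\bfI-\bfU\bfU^T$, we get
\begin{equation}\label{e:key}
\bfX(\bfI-\bfK)=\bfU^T-\bfX\bfK\bfU\bfU^T=\bfD\bfU^T ,
\end{equation}
and hence $\bfX=\bfD\bfR$. Then $\bfD(\bfR\bfU)=\bfX\bfU=\bfI$, so the square matrix $\bfD$ is invertible and $\bfR=\bfD^{-1}\bfX$. Multiplying this equation by its transpose proves Proposition~\ref{p:many}. Proposition~\ref{p:one} is the case $M=1$, in which $\bfD=\bfD^T$ is a scalar. \qed

\section{Necessity of the invertibility condition}\label{s:converse}

This appendix is not needed for the propositions. Assume only that $\Psi(\bfK\bfTheta)<1$, which suffices for Eq.~\eqref{e:key}. We have seen that $\bfD$ is invertible if $\bfI-\bfK$ is. Conversely, suppose that $\bfD$ is invertible and $\bfK\bfv=\bfv$. Eq.~\eqref{e:key} gives $\bfD\bfU^T\bfv=0$, so $\bfU^T\bfv=0$ and $\bfTheta\bfv=\bfv$. Then $\bfK\bfTheta\bfv=\bfv$, which forces $\bfv=0$ because $\Psi(\bfK\bfTheta)<1$. Thus $\bfI-\bfK$ is invertible. \qed

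\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$\bfK$ & Interaction matrix, $N\times N$\\
$\bfU$ & Real $N\times M$ matrix with orthonormal columns ($\bfu$ if $M=1$)\\
$\bfTheta$ & The projection $\bfI-\bfU\bfU^T$\\
$\bfK_n$ & The product $(\bfK\bfTheta)^{n-1}\bfK$\\
$\Psi$ & Spectral radius\\
$\bfR$ & Population response $\bfU^T(\bfI-\bfK)^{-1}$\\
$\bfX$ & Response without feedback of the means, $\bfU^T(\bfI-\bfK\bfTheta)^{-1}$\\
$\bfD$ & Feedback factor $\bfI-\bfX\bfK\bfU$\\
\hline
\end{tabular}
\caption{Summary of notation.}
\end{table}

\end{document}
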